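# Joint Range of the Variances of Multiple Importance Sampling Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*: The multiple importance sampling schemes N1, N2, R3 and N3 are known to have variances in non-increasing order. We ask what else these four variances must satisfy. We show that the variance of R3 never exceeds the geometric mean of those of N1 and N3, and that there is no other restriction on these three beyond their order. Given the three, we find the exact infimum of the variance of N2 and, for nonnegative integrands, its exact supremum, both understood in the closure of the joint range. Finally, for every number $N$ of proposals, we determine the largest factor by which the random order of selection can inflate the variance of N2. This factor is $(1+\sqrt N)/2+o(1)$.

*Key words*: Balance heuristic; sampling without replacement; sharp bounds; stratification.

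## 1. Introduction

Multiple importance sampling (MIS) estimates an integral from draws of several proposal densities (Veach and Guibas, 1995; Owen and Zhou, 2000). Two devices reduce its variance. One is to weight each draw by the mixture of the proposals instead of by the proposal that produced it. The other is to stratify, so that each proposal is used exactly once. In the terminology of Elvira et al. (2019), the first device leads from scheme R1, which has the same variance as N1, to R3. The second leads from R3 to N3, the balance heuristic. Their scheme N2 visits the proposals in random order and weights each draw by the mixture of those not previously used.

Mukerjee and Elvira (2022) noticed that the original variance formula for N2 lacked a term due to the random order. They supplied the correct formula and deduced that, for any number $N$ of proposals, the variances of N1, N2, R3 and N3 are non-increasing in that order. Less is known about the sizes of the gaps. Veach (1997) expressed the gap between R3 and N3 as a variance between proposals. Sbert and Elvira (2019, equation (2.10) and Theorems 3-6) bounded this gap, for nonnegative integrands, by a multiple of the squared integral. They also bounded the variance of N3 from above through means of the single-proposal variances. None of these results ties one gap in the chain to another.

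We therefore ask which combinations of the four variances can occur. For example, can stratification reduce the variance a hundredfold when mixture weighting only halves it? Can N2 lie anywhere between N1 and R3? To our knowledge, these questions have not been considered before. The answer to both is no.

Section 3 describes the joint range of the variances of N1, R3 and N3 completely. Section 4 gives two-sided bounds for N2 in terms of these three. The lower bound is the best possible, and so is the upper bound for nonnegative integrands. Section 5 uses the same tools to find exactly how large the term discovered by Mukerjee and Elvira (2022) can be. It can exceed the whole of the original formula if and only if $N\ge10$. The proofs are in the appendix.

## 2. Schemes and notation

Let $I=\int u(x)dx$, let $q_1,\ldots,q_N$ ($N\ge2$) be proposal densities, and write $\psi=(1/N)\sum_i q_i$. We assume that each $q_i$ is positive wherever $u\neq0$ and that $\int (u^2/q_i)dx<\infty$. Ratios with numerator $u$ or $u^2$ are zero where $u=0$. We refer to $(u,q_1,\ldots,q_N)$ as a *problem*. For a nonempty subset $a$ of $\{1,\ldots,N\}$, let $\xi_a=(1/|a|)\sum_{i\in a}q_i$.

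Given indices $j=(j_1,\ldots,j_N)$, draw $X_n$ from $q_{j_n}$, independently for $n=1,\ldots,N$. When $j$ is a uniformly random permutation, define

$$\hat I_{N1}=\frac1N\sum_{n}\frac{u(X_n)}{q_{j_n}(X_n)},\qquad \hat I_{N2}=\frac1N\sum_n\frac{u(X_n)}{\xi_{\{j_n,\ldots,j_N\}}(X_n)},\qquad \hat I_{N3}=\frac1N\sum_n\frac{u(X_n)}{\psi(X_n)}.$$

The estimator $\hat I_{R3}$ has the form of $\hat I_{N3}$, but with independent uniform indices. Write

$$v_1=\operatorname{var}(\hat I_{N1}),\quad v_2=\operatorname{var}(\hat I_{N2}),\quad v_3=\operatorname{var}(\hat I_{R3}),\quad v_4=\operatorname{var}(\hat I_{N3}).$$

The gains from mixture weighting and from stratification are, respectively,

$$\alpha=v_1-v_3,\qquad \beta=v_3-v_4.$$

Let $\mu_i(a)$ and $\sigma_i^2(a)$ be the mean and variance of $u(X)/\xi_a(X)$ when $X$ has density $q_i$, $i\in a$. Put

$$U(a)=\int (u^2/\xi_a)dx-I^2,\qquad V(a)=\frac1{|a|}\sum_{i\in a}\sigma_i^2(a).$$

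The $\mu_i(a)$ average to $I$, and the law of total variance gives

$$U(a)-V(a)=\frac1{|a|}\sum_{i\in a}\{\mu_i(a)-I\}^2. \tag{1}$$

Let $U_k$ and $V_k$ be the averages of $U(a)$ and $V(a)$ over all subsets of size $k$. Note that $V_1=U_1$. In this notation, the results that we need from Elvira et al. (2019) and Mukerjee and Elvira (2022) read as follows.

**Proposition 1**. *All four estimators are unbiased, $v_1\ge v_2\ge v_3\ge v_4$, and*

$$v_1=\frac{U_1}N,\qquad v_2=\frac1{N^2}\sum_{k=1}^NU_k,\qquad v_3=\frac{U_N}N,\qquad v_4=\frac{V_N}N.$$

## 3. Joint range for N1, R3 and N3

**Theorem 1**. (a) *For any problem,*

$$\{\operatorname{var}(\hat I_{R3})\}^2\le \operatorname{var}(\hat I_{N1})\operatorname{var}(\hat I_{N3}).$$

(b) *Conversely, for any $N\ge2$, every triple of numbers satisfying*

$$0\le v_4\le v_3\le v_1,\qquad v_3^2\le v_1v_4 \tag{2}$$

*arises from a problem with $u\ge0$.*

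For positive variances, part (a) says that $v_3/v_4\le v_1/v_3$. Thus stratification never reduces the variance by a larger factor than mixture weighting does. Since $v_1+v_4\ge2(v_1v_4)^{1/2}$, we also have $\beta\le\alpha$. The following family supplies most of the extremal problems in this paper.

**Example 1**. Take the range of integration to be $[0,2]$, and fix $0<p<1$ and $1\le m\le N-1$. For $i\le m$, let $q_i$ equal $p$ on $[0,1]$ and $1-p$ on $(1,2]$. For $i>m$, let $q_i$ be uniform on $[0,1]$. Let $u\ge0$ vanish outside $[0,1]$, with $\int u^2dx=\kappa I^2$. Here $I>0$ and $\kappa\ge1$ can be prescribed freely. With $\theta=m/N$ and $\bar p=1-\theta+\theta p$, direct calculation and (1) give

$$U_1=I^2\Big\{\kappa\Big(1-\theta+\frac\theta p\Big)-1\Big\},\quad U_N=I^2\Big(\frac\kappa{\bar p}-1\Big),\quad U_N-V_N=\frac{I^2\theta(1-\theta)(1-p)^2}{\bar p^{\,2}}.$$

Consequently,

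$$\alpha/\beta=\kappa\bar p/p, \tag{3}$$

and $\bar p/p$ ranges over $(1,\infty)$ as $p$ varies. When $\kappa=1$,

$$U_1=\frac{I^2\theta(1-p)}p,\qquad \frac{U_1}{U_N}=\frac{U_N}{V_N}=\frac{\bar p}p, \tag{4}$$

so equality holds in Theorem 1(a).

Now let $\kappa=m=1$. Then $U(a)=V(a)=0$ unless $1\in a$, and a proportion $k/N$ of the subsets of size $k$ contain 1. For these subsets the same calculation applies with $\theta=1/k$. Hence

$$U_k=t_k(p)U_1,\qquad V_k=t_k^2(p)U_1,\qquad\text{where}\quad t_k(p)=\frac{kp}{k-1+p}. \tag{5}$$

□

## 4. Sharp bounds for N2

For a triple satisfying (2) and for $0\le c\le1$, let $\rho_k=(N-k)/\{k(N-1)\}$ and define

$$L=\frac1N\Big\{v_1+\sum_{k=2}^N\frac{v_3^2}{v_3-\rho_k\beta}\Big\},\qquad M(c)=v_1-\frac1{N-1}\sum_{k=2}^N\frac{(k-1)\alpha^2}{N\alpha-c(N-k)\beta}.$$

Because $\beta\le\min(v_3,\alpha)$, a denominator can vanish only together with its numerator. We then take the fraction to be zero. This makes $L$ and $M(c)$ continuous on the set (2).

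**Theorem 2**. *For any problem,*

$$L\le\operatorname{var}(\hat I_{N2})\le M(1-1/N).$$

*If $u\ge0$, then the upper bound improves to $M(1)$.*

The case $u\ge0$ covers the estimation of normalizing constants and probabilities. As an illustration, let $N=3$, $u\ge0$ and $(v_1,v_3,v_4)=(4,2,1)$. Proposition 1 places $v_2$ in $[2,4]$. Theorem 2 places it between $58/21\approx2.76$ and $44/15\approx2.93$, and both ends occur in Example 1.

Applying $1/(1-t)\ge1+t$ to each fraction gives the simpler bounds

$$v_3+\frac\alpha N+\frac\beta N\sum_{k=2}^N\rho_k\ \le\ v_2\ \le\ \frac{v_1+v_3}2-\frac{c(N-2)}{6N}\,\beta,$$

where $c=1$ if $u\ge0$, and $c=1-1/N$ otherwise. In particular, N2 always secures at least half of the gain of R3 over N1. This last fact, which is the bound $v_2\le M(0)$, can also be deduced from the many-variable form of Popoviciu's inequality; see Grinberg (2008). That inequality acts pointwise in $x$ and gives no information on the role of $\beta$. The next result shows that Theorem 2 captures this role exactly.

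**Theorem 3**. (a) *For any $N\ge2$ and any triple satisfying (2), both $(v_1,L,v_3,v_4)$ and $(v_1,M(1),v_3,v_4)$ are limits of variance quadruples of problems with $u\ge0$. The closed convex hull of all such quadruples is the set defined by (2) and $L\le v_2\le M(1)$.*

(b) *If $N\ge3$ and $u$ may change sign, then the constant $1-1/N$ in Theorem 2 cannot be increased.*

Thus, for nonnegative integrands, every valid linear inequality among the four variances follows from (2) and Theorem 2. So does every valid bound on $v_2$ by a continuous function of the other three.

## 5. Variance due to the random order

Given the set $\{j_n,\ldots,j_N\}$, the index $j_n$ is uniform over it. The draws are independent given $j$, and so

$$E\{\operatorname{var}(\hat I_{N2}\mid j)\}=\frac1{N^2}\sum_{k=1}^NV_k. \tag{6}$$

Elvira et al. (2019) reported (6) as the variance of N2. Mukerjee and Elvira (2022) pointed out that $\operatorname{var}\{E(\hat I_{N2}\mid j)\}$ must be added, and that this term can be positive. We now determine how large it can be. With $t_k(p)$ as in (5), let

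$$C_N=\max_{0<p\le1}\ \frac{\sum_{k=1}^Nt_k(p)}{\sum_{k=1}^Nt_k^2(p)}. \tag{7}$$

The ratio equals 1 at $p=1$, tends to 1 as $p\to0$, and exceeds 1 in between. Hence the maximum is attained in $(0,1)$.

**Theorem 4**. *For any problem,*

$$\operatorname{var}(\hat I_{N2})\le C_N\,E\{\operatorname{var}(\hat I_{N2}\mid j)\}.$$

*For every $N\ge2$, equality holds for some problem with $u\ge0$ and positive variance. Moreover, $C_N\le(1+\sqrt N)/2$, with equality for $N=2$, and $C_N-(1+\sqrt N)/2\to0$ as $N\to\infty$.*

The largest share of the variance that can be due to the random order is therefore $1-1/C_N$. It is $3-2\sqrt2$, or about 17%, for two proposals, and it tends to 100% as $N$ grows. Theorem 4 gives $C_N\le2$ for $N\le9$. For $N=10$, the ratio in (7) exceeds 2.06 at $p=1/5$. It stays above 2 for all larger $N$, because each further $t_k(1/5)$ is less than $1/2$. So the share can exceed one half precisely when $N\ge10$.

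Some questions remain. Theorem 3(a) identifies the extremes of $v_2$, but does not assert that every intermediate value occurs. For integrands of both signs, Theorem 3(b) gives the best constant in $M(c)$, but not the exact upper envelope at every triple. We have also not considered R2, the remaining scheme of Elvira et al. (2019).

## Appendix: Proofs of theorems

Throughout, $h=u/\psi$ and $\mu_i=\int hq_i\,dx$. By (1) and Proposition 1,

$$\sum_{i=1}^N(\mu_i-I)^2=N^2\beta. \tag{A.1}$$

***Proof of Theorem 1***. (a) Let $J$ be uniform over $\{1,\ldots,N\}$ and, given $J$, let $X$ have density $q_J$. Put $Y=u(X)/q_J(X)$. Then $E(Y\mid X)=h(X)$ and $E(Y\mid J)=I$. Therefore $\operatorname{cov}\{Y,h(X)\}=U_N$ and $\operatorname{cov}(Y,\mu_J)=0$. Also, $\operatorname{var}(Y)=U_1$ and $\operatorname{var}\{h(X)-\mu_J\}=V_N$. By the Cauchy-Schwarz inequality,

$$U_N^2=[\operatorname{cov}\{Y,h(X)-\mu_J\}]^2\le U_1V_N. \tag{A.2}$$

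(b) First suppose that the prescribed triple has $v_4<v_3$. By (2), $v_4>0$ and $r=\alpha/\beta$ satisfies $r\ge v_3/v_4>1$. Equivalently,

$$v_4/\beta\ge1/(r-1). \tag{A.3}$$

For $s\in(1,r]$, take Example 1 with $m=1$, $\bar p/p=s$ and $\kappa=r/s$. Choose $I$ so that $\beta$ has the prescribed value. By (3), so has $\alpha$.

The ratio $V_N/(U_N-V_N)$ in this example is continuous in $s$. By (4), it equals $1/(r-1)$ at $s=r$. For fixed $p$ it increases with $\kappa$, so it is at least $1/(s-1)$ and tends to infinity as $s\to1$. By (A.3), it equals the prescribed $v_4/\beta$ for some $s$.

Next suppose that $v_4=v_3$. We adapt Example 1 of Mukerjee and Elvira (2022). On $[0,1]$ and $(1,2]$, let $q_1$ take the values $b$ and $1-b$, and let $q_2$ take the values $1-b$ and $b$. Let any other proposals be uniform on $[0,2]$. Take $u\ge0$ with integral $1/2$ over each half. Then every $\mu_i$ equals 1, and

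$$U_N=V_N=2\int u^2dx-1,\qquad U_1-U_N=\frac1N\Big\{\frac1{b(1-b)}-4\Big\}\int u^2dx.$$

By choosing first $u$ and then $b\in(0,1)$, these two quantities can be given any nonnegative values. □

***Proof of Theorem 2***.

<u>Step 1</u> (inequality for subsets, and the lower bound) We show that, for $1\le l\le k\le N$ and $k\ge2$,

$$U_k^2\le U_l\Big\{U_k-\frac{k-l}{l(k-1)}(U_k-V_k)\Big\}. \tag{A.4}$$

Write $\rho=(k-l)/\{l(k-1)\}$ and fix $a$ of size $k$. Regard the densities $\xi_b$, for $b\subseteq a$ with $|b|=l$, as a new list of proposals. Their average is $\xi_a$.

The mean of $u/\xi_a$ under $\xi_b$ is the average of $\mu_i(a)$ over $i\in b$. By (1) and the variance formula for simple random sampling without replacement, this average has variance $\rho\{U(a)-V(a)\}$ when $b$ is uniformly random. Applying (A.2) to the new list, we get

$$U(a)^2\le\Big\{\binom kl^{-1}\sum_bU(b)\Big\}\big[U(a)-\rho\{U(a)-V(a)\}\big].$$

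Take square roots, average over $a$, and use the Cauchy-Schwarz inequality. This proves (A.4).

For $k=N$, (A.4) gives $U_l/N\ge v_3^2/(v_3-\rho_l\beta)$. Summing over $l=2,\ldots,N$ and using Proposition 1, we obtain $v_2\ge L$.

It remains to prove the upper bounds. They are immediate if $\alpha=0$. They also hold if $N=2$, since then $v_2=(v_1+v_3)/2=M(c)$. So assume that $\alpha>0$ and, from Step 3 onwards, that $N\ge3$. All integrals in the rest of this proof are over $\{u\ne0\}$.

<u>Step 2</u> (identity in terms of pairs) At each point, write

$$Q=\sum_iq_i,\qquad P=\sum_i\frac1{q_i},\qquad Q_a=\sum_{i\in a}q_i,\qquad \Delta_{il}=\frac{(q_i-q_l)^2}{q_iq_l}.$$

For $|a|=k\ge2$,

$$\frac1k\sum_{i\in a}\frac1{q_i}-\frac1{\xi_a}=\frac1{kQ_a}\sum_{i<l;\ i,l\in a}\Delta_{il}.$$

Let $E_{il}$ denote the average over the subsets of size $k$ that contain $i$ and $l$. These form a proportion $k(k-1)/\{N(N-1)\}$ of all subsets of size $k$. Hence

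$$U_1-U_k=\frac{k-1}{N(N-1)}\sum_{i<l}\int u^2\Delta_{il}\,E_{il}(1/Q_a)\,dx. \tag{A.5}$$

In particular, for $k=N$,

$$\sum_{i<l}\int (u^2\Delta_{il}/Q)\,dx=N^2\alpha. \tag{A.6}$$

<u>Step 3</u> (reduction to a single integral) We have

$$E_{il}(Q_a)=Q-\frac{N-k}{N-2}(Q-q_i-q_l),\qquad E_{il}(1/Q_a)\ge\frac1{E_{il}(Q_a)}.$$

Write $1/Q$ in (A.6) as the product of $\{E_{il}(Q_a)\}^{-1/2}$ and $\{E_{il}(Q_a)\}^{1/2}/Q$. The Cauchy-Schwarz inequality and (A.5) then give

$$N^4\alpha^2\le\frac{N(N-1)}{k-1}(U_1-U_k)\Big\{N^2\alpha-\frac{N-k}{N^2(N-2)}\int h^2\Lambda\,dx\Big\}, \tag{A.7}$$

where we have used $u/Q=h/N$ and put

$$\Lambda=\sum_{i<l}\Delta_{il}(Q-q_i-q_l)=P\Big(Q^2-\sum_iq_i^2\Big)-N(N-1)Q. \tag{A.8}$$

The second form of $\Lambda$ follows from $\sum_{i<l}\Delta_{il}=QP-N^2$ and $\sum_{i<l}\Delta_{il}(q_i+q_l)=P\sum_iq_i^2-NQ$.

<u>Step 4</u> (pointwise comparison) We compare $(q_1,\ldots,q_N)$ with a vector having $N-1$ equal entries. This device is familiar from the equal variable method (Cîrtoaje, 2007), but we prove what we need directly.

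The function $(r+N-1)(1/r+N-1)$ increases from $N^2$ to infinity on $r\ge1$, and $QP\ge N^2$. Hence there are unique $z\ge y>0$, depending continuously on $(q_1,\ldots,q_N)$, such that

$$z+(N-1)y=Q,\qquad 1/z+(N-1)/y=P.$$

Consider $f(t)=(Q-t)(P-1/t)$. The Cauchy-Schwarz inequality, applied to the $N-1$ entries other than $q_i$, gives $f(q_i)\ge(N-1)^2=f(z)$. Since $Pz^2\ge Q$, we have $f'(t)=Q/t^2-P<0$ for $t>z$. Therefore $q_i\le z$ for every $i$.

It follows that

$$\sum_i(q_i-y)=z-y,\qquad\sum_i\frac{(q_i-y)^2}{q_i}=\frac{(z-y)^2}z,\qquad\sum_i(q_i-y)^2\le(z-y)^2. \tag{A.9}$$

The two identities hold because their left sides equal $Q-Ny$ and $Q-2Ny+y^2P$. The inequality follows from the second identity and $q_i\le z$.

By (A.9), $\sum_iq_i^2\le z^2+(N-1)y^2$. So (A.8) shows that $\Lambda$ is at least its value at $(z,y,\ldots,y)$, that is,

$$\Lambda\ge(N-1)(N-2)(z-y)^2/z. \tag{A.10}$$

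<u>Step 5</u> (link with the gain from stratification) Put

$$d_i=\int h(q_i-y)\,dx,\qquad T=\int\{h^2(z-y)^2/z\}\,dx.$$

The $d_i$ are finite because $|h|y\le|u|$. Since $\int q_i\,dx\le1$, the Cauchy-Schwarz inequality gives $d_i^2\le\int\{h^2(q_i-y)^2/q_i\}dx$. Hence $\sum_id_i^2\le T$ by (A.9).

The difference $\mu_i-d_i$ does not depend on $i$. So, by (A.1),

$$N^2\beta=\sum_id_i^2-\frac1N\Big(\sum_id_i\Big)^2\le T.$$

If $u\ge0$, then the triangle inequality for the Euclidean norm and (A.9) give, in addition,

$$\Big(\sum_id_i^2\Big)^{1/2}\le\int h\Big\{\sum_i(q_i-y)^2\Big\}^{1/2}dx\le\int h(z-y)\,dx=\sum_id_i.$$

In that case $N^2\beta\le(1-1/N)T$. Combining these bounds with (A.10),

$$\int h^2\Lambda\,dx\ge cN^3(N-2)\beta, \tag{A.11}$$

where $c=1-1/N$ in general, and $c=1$ if $u\ge0$.

<u>Step 6</u> (upper bounds) By (A.7) and (A.11), for $k=2,\ldots,N$,

$$U_1-U_k\ge\frac{N^2(k-1)\alpha^2}{(N-1)\{N\alpha-c(N-k)\beta\}}.$$

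Since $v_1-v_2=N^{-2}\sum_k(U_1-U_k)$, we conclude that $v_2\le M(c)$. □

***Proof of Theorem 3***.

<u>Step 1</u> (equality in the lower bound) Take Example 1 with $\kappa=m=1$. The quantity $1/t_k(p)$ is an affine function of $1/k$, and $1/k=\rho_k+(1-\rho_k)/N$. Hence $1/t_k(p)=\rho_k+(1-\rho_k)/t_N(p)$. By (5), this is the same as

$$U_k=U_N^2/\{U_N-\rho_k(U_N-V_N)\}.$$

Therefore $v_2=L$.

<u>Step 2</u> (equality in the upper bound) Suppose that $\beta>0$, and that at each point with $u\ne0$, some $N-1$ of the $q_i$ equal $\eta Q$, where $\eta$ is a constant. Then $\Delta_{il}=0$ unless the pair contains the remaining index. For such a pair, every subset entering $E_{il}$ has $Q_a=Q\{1-(N-k)\eta\}$. By (A.5) and (A.6),

$$U_1-U_k=\frac{N(k-1)\alpha}{(N-1)\{1-(N-k)\eta\}}.$$

Thus $v_2$ is given by the formula for $M(c)$ with

$$c=N\eta\alpha/\beta. \tag{A.12}$$

Example 1 with $\kappa=1$ and $m=N-1$ is of this kind, with $\eta=p/(N\bar p)$. By (3), it has $v_2=M(1)$.

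<u>Step 3</u> (two perturbations) Extend a problem on $[0,2]$ to $[0,3]$ as follows. Multiply $q_i$ by $1-\varepsilon_i$ on $[0,2]$, and put $q_i=\varepsilon_i>0$ and $u=\delta\ge0$ on $(2,3]$. Let $\delta$ and all the $\varepsilon_i$ tend to zero.

Then $U(a)$ changes by $\delta^2|a|/\sum_{i\in a}\varepsilon_i+o(1)$. Each $\mu_i$ changes by $o(1)$, because the new interval contributes at most $N\delta$ to it. By (A.1), $\beta$ also changes by $o(1)$. For any $e\ge0$, we obtain the following in the limit.

(i) With all $\varepsilon_i=\varepsilon$ and $\delta^2=Ne\varepsilon$, each of $v_1,\ldots,v_4$ increases by $e$. So does $M(1)$.

(ii) With $\varepsilon_1=\varepsilon^2$, the other $\varepsilon_i=\varepsilon$, and $\delta^2=N^2e\varepsilon^2$, the variances $v_1,\ldots,v_4$ increase by $e$, $e/N$, 0 and 0. The bound $L$ increases by $e/N$.

<u>Step 4</u> (part (a)) Triples with $v_4<v_3$ are dense in the set (2), and $L$ and $M(1)$ are continuous. So it suffices to treat such triples.

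For the lower end, use Step 1 with $\bar p/p=v_3/v_4$, and choose $I$ to match $v_3$. By (4), this also matches $v_4$, while the variance of N1 is $v_3^2/v_4\le v_1$. Perturbation (ii) makes up the difference.

For the upper end, use the example of Step 2 with $\bar p/p=r=\alpha/\beta$, and choose $I$ to match $\beta$. By (3), this also matches $\alpha$. The variance of N3 is $\beta/(r-1)$ by (4), which is at most $v_4$ by (A.3). Perturbation (i) makes up the difference.

The set (2) is closed and convex. On it, $L$ is convex and $M(1)$ is concave, because $(s,t)\mapsto s^2/t$ is convex for $t>0$. Hence the set described in part (a) is closed and convex. It contains every variance quadruple with $u\ge0$, by Theorems 1 and 2. Each of its points lies on a segment joining two limits of such quadruples. This proves (a).

<u>Step 5</u> (part (b)) Split $[0,N]$ into $N$ unit intervals. For small $\eta>0$, let $q_i$ equal $\zeta=1-(N-1)\eta$ on the $i$th interval and $\eta$ on the others. Let $u$ equal $u_i$ on the $i$th interval, where $\sum_iu_i=0$ and $\sum_iu_i^2=1$.

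Then $Q=1$, $I=0$ and $\mu_i=N(\zeta-\eta)u_i$. By (A.1) and (A.6),

$$\beta=(\zeta-\eta)^2,\qquad\alpha=\frac{(N-1)(\zeta-\eta)^2}{N^2\zeta\eta}.$$

By (A.12), $v_2=M(c)$ with $c=(1-1/N)/\zeta$, and this $c$ tends to $1-1/N$ as $\eta\to0$. Since $M(c)$ is strictly decreasing in $c$ when $N\ge3$ and $\beta>0$, part (b) follows. □

***Proof of Theorem 4***. Let $p\in(0,1)$ attain the maximum in (7), and write $C=C_N$ and $t_k=t_k(p)$. By Proposition 1 and (6), we must prove that $C\sum_kV_k\ge\sum_kU_k$. By (5), Example 1 with $\kappa=m=1$ and this $p$ gives equality.

<u>Step 1</u> (properties of the maximizer) We have $t_1=1$, the $t_k$ decrease in $k$, and $p\le t_k\le2p$ for $k\ge2$. For $k\ge2$, the derivative of $t_k(p)$ is

$$s_k=\frac{k(k-1)}{(k-1+p)^2}=\frac{(k-1)t_k^2}{kp^2},$$

so that $(k-1)/k\le s_k\le2$. The definition of $C$ and stationarity at $p$ give

$$C\sum_{k=1}^Nt_k^2=\sum_{k=1}^Nt_k,\qquad\sum_{k=2}^N(2Ct_k-1)s_k=0. \tag{A.13}$$

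Let $B_k=\sum_{l=2}^{k-1}(2Ct_l-1)s_l$, so that $B_2=B_{N+1}=0$. The factors $2Ct_l-1$ decrease in $l$. So (A.13) implies that every $B_k\ge0$ and that $2Ct_N\le1$. As $t_l\le2t_N$ for $l\ge2$, each of these factors is at most 1. Hence, for $3\le k\le N$,

$$0\le B_k\le2(k-2)\le(k-1)(k-2)\le Ck(k-2)s_k. \tag{A.14}$$

<u>Step 2</u> (two linear bounds on $V_k$) For an arbitrary problem, define $w_2,\ldots,w_N$ by $U_k=t_kU_1+s_kw_k$. We use the fact that $U_k^2\le U_lY$, with $Y\ge0$, implies $Y\ge2\tau U_k-\tau^2U_l$ for every $\tau\ge0$.

Applying this to (A.4) with $l=1$ and $\tau=t_k$, we get

$$V_k\ge t_k^2U_1+2t_ks_kw_k,\qquad k\ge2. \tag{A.15}$$

For $k\ge3$, applying it with $l=k-1$ and $\tau=t_k/t_{k-1}$ gives

$$V_k\ge U_k+(k-1)^2\{(2\tau-1)U_k-\tau^2U_{k-1}\}.$$

From the formulae for $t_k$ and $s_k$,

$$1+(k-1)^2(\tau-1)=t_k,\qquad(k-1)^2\tau^2s_{k-1}=k(k-2)s_k.$$

Substituting for $U_k$ and $U_{k-1}$ therefore yields

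$$V_k\ge t_k^2U_1+2t_ks_kw_k+k(k-2)s_k(w_k-w_{k-1}). \tag{A.16}$$

<u>Step 3</u> (summation by parts) Use $V_1=U_1$, use (A.15) for $k=2$, and use the larger of (A.15) and (A.16) for each $k\ge3$. Write $(\cdot)_+$ for the positive part. By the first identity in (A.13),

$$C\sum_{k=1}^NV_k-\sum_{k=1}^NU_k\ \ge\ \sum_{k=2}^N(B_{k+1}-B_k)w_k+C\sum_{k=3}^Nk(k-2)s_k(w_k-w_{k-1})_+ .$$

Since $B_2=B_{N+1}=0$, the right side equals

$$\sum_{k=3}^N\big\{Ck(k-2)s_k(w_k-w_{k-1})_+-B_k(w_k-w_{k-1})\big\}.$$

Every term is nonnegative by (A.14). This proves the inequality.

<u>Step 4</u> (size of the constant) For any $p$, let $S=\sum_{k=2}^Nt_k(p)$. The ratio in (7) is at most $(1+S)/\{1+S^2/(N-1)\}$. This is at most $(1+\sqrt N)/2$, because

$$\frac{1+\sqrt N}2\Big(1+\frac{S^2}{N-1}\Big)-(1+S)=\frac{(S-\sqrt N+1)^2}{2(\sqrt N-1)}.$$

For $N=2$, equality holds when $t_2(p)=\sqrt2-1$.

Finally, take $p=N^{-1/2}$. Since $p\le t_k(p)\le p\{1+1/(k-1)\}$ for $k\ge2$, the numerator in (7) is $1+\sqrt N+O(N^{-1/2}\log N)$, and the denominator is $2+O(N^{-1}\log N)$. Their ratio is $(1+\sqrt N)/2+o(1)$. □

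## References

Cîrtoaje, V. (2007). The equal variable method. *Journal of Inequalities in Pure and Applied Mathematics* **8**, Article 15.

Elvira, V., Martino, L., Luengo, D. and Bugallo, M.F. (2019). Generalized multiple importance sampling. *Statistical Science* **34**, 129-155.

Grinberg, D. (2008). Generalizations of Popoviciu's inequality. *arXiv*:0803.2958.

Mukerjee, R. and Elvira, V. (2022). Variance analysis of multiple importance sampling schemes. *arXiv*:2207.04187.

Owen, A. and Zhou, Y. (2000). Safe and effective importance sampling. *Journal of the American Statistical Association* **95**, 135-143.

Sbert, M. and Elvira, V. (2019). Generalizing the balance heuristic estimator in multiple importance sampling. *arXiv*:1903.11908.

Veach, E. (1997). *Robust Monte Carlo Methods for Light Transport Simulation*. Ph.D. thesis, Stanford University.

Veach, E. and Guibas, L.J. (1995). Optimally combining sampling techniques for Monte Carlo rendering. In: *Proceedings of SIGGRAPH 95*, pp. 419-428.
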